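# Optimal Conditioning Axes for Error-Guided Bellman Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-Guided Bellman Calibration (GBC; Morimura, 2026) corrects a value predictor by sorting states into $B$ bins along a learned model of its error. We determine how accurate the result can be when this axis is chosen in the best possible way. With $H=1/(1-\gamma)$, existing guarantees give a binning error of order $H/B$, or $\sqrt H/B$ for stationary data. We show that, under occupancy coverage $C$, the worst-case error of the best, possibly randomized, axis has order
$$\frac1B+\min\Big\{1,\ \frac HB,\ \frac{H(1+\log C)}{B^2}\Big\}.$$
The lower bound holds for every axis, and hence for every error model and on-policy sample size. The true prediction error is not an optimal axis: it can leave an error of order $\sqrt H/B$ even with stationary data and the best bin edges. We attain the optimal rate by rounding a score at random on a grid that keeps it exactly calibrated. The randomization can be removed on atomless state spaces without self-loops. On finite state spaces it cannot, since every deterministic axis may have error of order $H^{1/3}/B$ or more.

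## 1 Introduction

Value predictors trained on logged data often carry systematic errors, and calibration repairs them without retraining. Bellman calibration (BC; van der Laan and Kallus, 2025) bins states by their predicted value and enforces the Bellman equation on average in each bin. In the semi-offline regime, where a little on-policy data is also available, Morimura (2026) uses that data to choose the bins. The resulting method, GBC, learns a model $\hat e$ of the prediction error $e$, bins states by $\hat e$, and fits one additive correction per bin on the off-policy data.

The analysis of GBC suggests that the ideal axis is $e$ itself. Its Theorem 13 bounds the error that remains with unlimited calibration data by $\kappa_BH$ times the within-bin variation of $e$, where $\kappa_B$ is a coverage coefficient. If $e$ is uniformly distributed, this bound is of order at least $H/B$ for every axis. The corresponding term of its Theorem 14 is of order $\kappa_BH/\sqrt B$. We ask how much of this cost a better axis could avoid.

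The answer depends on two properties of a binned score. It is *calibrated* if each bin's value equals the mean score in the bin. It is *unbiased* if each state's expected bin value equals its score. Regression within bins imposes the first property. Bootstrapping needs the second, because next states need not be distributed like logged states within a bin. The two conflict, and the horizon multiplies the discrepancy. Interval bins leave a discrepancy of order $1/B$, whereas the best bins leave one of order $1/B^2$.

We make three contributions.

- **Lower bounds for every axis.** We construct problems on which all axes incur the error displayed in the abstract (Propositions 5 and 6). With coverage $C=2$ and $B\ll\sqrt H$, calibration to convergence can make the predictor worse along every axis.
- **A matching construction.** A dithered axis attains this error on every problem (Theorem 4). For constant $C$, accuracy $\varepsilon$ therefore takes $\Theta(1/\varepsilon+\sqrt{H/\varepsilon})$ bins, against the classical $H/\varepsilon$. A variant needs only a learned score and its distribution (Theorem 11).
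- **Separations.** Binning the true error is polynomially suboptimal (Theorem 8). On finite state spaces, so is every deterministic axis (Theorem 10).

**Related work.** Additive corrections on groups of states go back to Bertsekas and Castañon (1989); see also Bertsekas (2019). The bounds $H/B$ and $\sqrt H/B$ follow from Tsitsiklis and Van Roy (1996, 1999). Hutter (2016) likewise bins values to bound the number of aggregate states. Mou et al. (2020) and Amortila et al. (2023) prove optimality of approximation factors when the features are given. Our lower bounds fix the problem first and then range over all bins. We know of no earlier characterization of this quantity.

Random bins are the soft aggregation of Singh et al. (1995). Unbiased rounding is known to give second-order errors when one can choose the representative states at which the dynamics are evaluated (Kushner and Dupuis, 2001; Pagès and Wilbertz, 2012; Zhang and Gurvich, 2020). Calibration lacks this freedom, because the data determine the weights within a bin. The conflict between unbiasedness and calibration is classical (Blackwell and Girshick, 1954). Our stationary examples build on an observation from multigrid methods, that piecewise constant corrections underestimate smooth errors (Braess, 1995).

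## 2 Setup

**MDP and prediction error.** Let $P$ be the transition operator of the target policy. Let $\gamma\in[1/2,1)$ and $H:=1/(1-\gamma)$. Logged states have distribution $\rho$, and we assume $\rho P\ll\rho$. We write $\|\cdot\|_\rho$ and $\|\cdot\|_\infty$ for the norms of $L^2(\rho)$ and $L^\infty(\rho)$. Suprema and infima of functions of the state are essential ones. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

The base predictor $\hat v$ has error $e:=v_0-\hat v$, where $v_0$ is the true value function. After a shift and rescaling, $e$ takes values in $[0,1]$. A *problem* is a triple $(\rho,P,e)$. Every such triple arises from a one-action MDP with $\hat v=0$ and reward $(I-\gamma P)e$.

**Bins.** We allow the bins to depend on the entire problem.

**Definition 1 (Binning rule).** A rule with $B$ bins is a measurable map $q$ from states to probability vectors on $\{1,\dots,B\}$. Each occurrence of a state $s$ receives an independent label drawn from $q(s)$. The rule is *deterministic* if every $q(s)$ is a point mass.

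An axis together with bin edges gives a deterministic rule, and every deterministic rule arises this way. A general rule is an axis that may also read one state coordinate of fresh noise. We discard bins of probability zero.

**Calibrated predictor.** Let $S\sim\rho$ and $S'\sim P(S,\cdot)$, with labels $J$ and $J'$. With unlimited data and exact importance weights, the GBC iteration converges to $\hat v(S)+\theta_J$, where $\theta$ solves
$$\mathbb E\big[e(S)-\theta_J-\gamma\{e(S')-\theta_{J'}\}\ \big|\ J\big]=0. \tag{1}$$
This is the binned fixed point of Morimura (2026, Section 4.4). The iteration is a $\gamma$-contraction in the maximum norm. Hence $\theta$ is unique, and every vector $\theta^\circ$ satisfies
$$\max_j|\theta_j-\theta^\circ_j|\le H\max_j\Big|\mathbb E\big[e(S)-\theta^\circ_J-\gamma\{e(S')-\theta^\circ_{J'}\}\ \big|\ J=j\big]\Big|. \tag{2}$$

One may also average over the label and predict $\hat v+\bar u$, where $\bar u(s):=\sum_jq_j(s)\theta_j$. The two predictors have errors
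$$\mathrm{Err}(q):=\mathbb E[(e(S)-\theta_J)^2]^{1/2},\qquad \overline{\mathrm{Err}}(q):=\|e-\bar u\|_\rho\le \mathrm{Err}(q).$$
These coincide for deterministic rules.

**Coverage.** We use Assumption 6 of Morimura (2026).

**Assumption 2 (Occupancy coverage).** The distribution $d:=(1-\gamma)\sum_{t\ge0}\gamma^t\rho P^t$ satisfies $d\le C\rho$.

A problem is *stationary* if $\rho P=\rho$, which is the case $C=1$.

## 3 Dithered Bellman Calibration

### 3.1 Algorithm

Our rule shrinks a score slightly and then rounds it at random. We place the grid so that the spreading caused by rounding exactly offsets the shrinkage.

A *profile* is a continuous concave function $F$ on $[0,1]$ with $F(t)=F(1-t)$, $F(0)=0<F(1/2)$ and $F'\in L^2(0,1)$. Define the closed convex set
$$\mathcal K_F:=\big\{\delta\in L^2(\rho):\ \mathbb E_\rho\delta=0,\ \ \mathbb E_\rho[\delta 1_A]\le F(\rho(A))\text{ for all measurable }A\big\}.$$
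Taking complements shows that $\mathcal K_F=-\mathcal K_F$. The shrunken score is $\Lambda_Fx:=x-\delta$, where $\delta$ is the $L^2(\rho)$ projection of $x$ onto $\mathcal K_F$.

For $y=\Lambda_Fx$, put $G(z):=\rho(y\le z)$. For $s<t$, put
$$V(s,t):=\mathbb E_\rho[(y-s)_+(t-y)_+],\qquad W(s,t):=\int_s^tF(G(z))\,dz.$$

> **Algorithm 1: Dithered GBC**
>
> **Require:** a bounded score $x$ and a profile $F$.
>
> 1. Set $y\leftarrow\Lambda_Fx$, $t_1\leftarrow\inf y$ and $j\leftarrow1$.
> 2. While $t_j<\sup y$, choose $t_{j+1}>t_j$ with $V(t_j,t_{j+1})=W(t_j,t_{j+1})$ and increase $j$.
> 3. If $y(s)\in[t_j,t_{j+1}]$, give $s$ the label $j+1$ with probability $(y(s)-t_j)/(t_{j+1}-t_j)$, and the label $j$ otherwise. If $y$ is constant, use one label.
> 4. Run the calibration loop of GBC with these labels.

**Lemma 3 (Calibrated rounding).** Let $p\in[0,1/2]$ satisfy $\rho(x=\inf x)\ge p$ and $\rho(x=\sup x)\ge p$. Suppose that $I_F:=\int_p^{1-p}dt/F(t)$ is finite, and let $\sigma:=\sup y-\inf y$. Then Algorithm 1 is well defined, uses at most $3+\sqrt{\sigma I_F}$ bins, and satisfies
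$$\mathbb E[t_J\mid S]=y(S),\qquad \mathbb E[x(S)\mid J]=t_J,\qquad \mathbb E[(t_J-y(S))^2]\le\sigma F(1/2).$$

### 3.2 Comparison with GBC

Interval bins, valued at their means, are calibrated but have a bias comparable to the bin width. Random rounding on an arbitrary grid is unbiased, but can be miscalibrated by the grid spacing where the density of the score changes abruptly. Algorithm 1 is exactly calibrated for every distribution of the score. Its bias $y-x$ lies in $\mathcal K_F$, and Lemma 3 allows $F$ to scale as $B^{-2}$.

## 4 Theory

We first state the optimal error and the bounds that establish it. We then examine restricted classes of axes and, finally, learned scores. Appendix A contains the proofs, and Appendix B contains two auxiliary lemmas.

### 4.1 The Error of the Best Axis

Let $\mathcal E(B,H,C)$ be the supremum of $\min\{1,\inf_q\mathrm{Err}(q)\}$ over problems satisfying Assumption 2, where $q$ ranges over rules with at most $B$ bins. The cap reflects the option of keeping $\hat v$, whose error is at most one. Define $\overline{\mathcal E}$ in the same way from $\overline{\mathrm{Err}}$.

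**Theorem 4 (Optimal binning error).** For all $B\ge1$, $H\ge2$ and $C\ge1$,
$$\overline{\mathcal E}(B,H,C)\asymp\min\Big\{1,\ \frac HB,\ \frac{H(1+\log C)}{B^2}\Big\},\qquad \mathcal E(B,H,C)\asymp\frac1B+\overline{\mathcal E}(B,H,C).$$

Thus, for $\varepsilon$ below an absolute constant, the number of bins needed to guarantee $\mathrm{Err}\le\varepsilon$ has order
$$\frac1\varepsilon+\min\Big\{\frac H\varepsilon,\ \sqrt{\frac{H(1+\log C)}{\varepsilon}}\Big\}.$$
The classical count $H/\varepsilon$ is necessary only when $C$ is exponential in $H/\varepsilon$.

### 4.2 Lower Bounds for Every Axis

**Proposition 5 (Shifted data).** Let $C>1$. On $[0,1]$, let $e(s)=s$, let $\rho$ have density proportional to $C^{-s}$, and let $S'$ be uniform and independent of $S$. Then Assumption 2 holds, and every rule with at most $B$ bins satisfies
$$\overline{\mathrm{Err}}(q)\ \ge\ \mathbb E_\rho[e-\bar u]\ \ge\ \frac{H}{64B}\big(1-C^{-1/(8B)}\big)\ \gtrsim\ \min\Big\{\frac HB,\frac{H\log C}{B^2}\Big\}.$$

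This problem is otherwise favorable to GBC. The error is linear in a scalar state, the inherent Bellman error is zero, and $\kappa_B^2\le C$ for every axis. Even so, every bin errs in the same direction. The proof also gives the bound in the stationary norm used by Morimura (2026). Capped at $1/4$, the bound holds after any number of iterations, so early stopping does not avoid it.

The term $H/B^2$ persists without distribution shift.

**Proposition 6 (Stationary data).** For all $B$ and $H$, there is a stationary, reversible problem on which every rule with at most $B$ bins has $\overline{\mathrm{Err}}(q)\gtrsim\min\{1,H/B^2\}$.

### 4.3 A Matching Axis

**Proposition 7 (Upper bound).** Let $L:=1+\log C$ and $B^2\ge1440HL$. Every problem satisfying Assumption 2 has a rule with at most $B$ bins such that
$$\overline{\mathrm{Err}}(q)\le\frac{720HL}{B^2},\qquad \mathrm{Err}(q)\le\frac{30}B+\frac{720HL}{B^2}.$$

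The guarantees for BC and GBC require coverage of the binned chain. Proposition 7 needs coverage of the true chain only. We obtain this by choosing the score through a fixed-point equation that makes the grid itself solve (1). All errors then propagate through $P$.

### 4.4 The True Error and Other Deterministic Axes

**Theorem 8 (Binning the true error).** On every stationary problem, $B$ equal-width bins of $e$ give $\mathrm{Err}\le\sqrt H/(2B)$. Conversely, for all $B$ and $H$, there is a stationary, reversible problem on which every partition of the values of $e$ into at most $B$ intervals gives
$$\mathrm{Err}\gtrsim\min\{1,\sqrt H/B\}.$$
This problem satisfies the hypotheses of Proposition 9.

**Proposition 9 (Removing the randomization).** Suppose that the state space is standard Borel, $\rho$ has no atoms, and $\Pr(S'=S)=0$. Then the infimum of $\mathrm{Err}$ over rules with at most $B$ bins equals its infimum over deterministic ones.

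Take $B=H$ large in Theorem 8. A perfect error model with the best bin edges has error of order $H^{-1/2}$. By Propositions 7 and 9, another deterministic axis has error $O(H^{-1})$ on the same problem. An ideal estimate of $e$ is therefore not an ideal axis.

With atoms, randomization can be necessary.

**Theorem 10 (Finite state spaces).** For $B\ge H^{2/3}$, there is a stationary, reversible problem with $O(B)$ states on which every deterministic rule with at most $B$ bins has $\mathrm{Err}\gtrsim H^{1/3}/B$.

For stationary data and $B\ge H^{2/3}$, the results compare as follows.

| Class of rules | Worst-case error of its best member |
|---|---|
| Interval bins of the true error | $\Theta(\sqrt H/B)$ |
| All deterministic rules | $\Omega(H^{1/3}/B)$ and $O(\sqrt H/B)$ |
| All rules | $\Theta(1/B+H/B^2)$ |

### 4.5 Dithering a Learned Score

The rule in Proposition 7 depends on $e$ and $P$. The next rule depends on neither, and its guarantee involves no coverage coefficient.

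**Theorem 11 (Learned score).** Let $B\ge6$. Let $\hat e$ take values in $[0,1]$, with $\rho(\hat e=0)\ge p$ and $\rho(\hat e=1)\ge p$ for some $p>0$. There is a rule with at most $B$ bins, determined by $\hat e$ and its distribution, such that the following holds for every $P$ and $e$ and every twice differentiable $g:[0,1]\to\mathbb R$:
$$\|e-\bar u\|_\infty\le H\Big[2\|e-g\circ\hat e\|_\infty+\frac{20\log(1/p)}{B^2}\sup|g'|+w^2\sup|g''|\Big].$$
Here $w$ is the essential supremum of $|t_J-\hat e(S)|$. If the distribution of $\hat e$ dominates $c_0$ times Lebesgue measure on $[0,1]$, then $w\lesssim 1/(B\sqrt{c_0})+\log(1/p)/B^2$.

A score with density at least $c_0$ can be clipped to $[B^{-2},1-B^{-2}]$ and rescaled, which gives $p\ge c_0B^{-2}$. For fixed $c_0$ and an unknown smooth link $g$, binning then costs $O(H\log B/B^2)$. The quantile bins used to implement GBC can cost order $H/B$, even for a uniform score, the identity link and $C=2$ (Appendix A.3).

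## 5 Conclusion

We have determined, up to absolute constants, the worst-case error of histogram Bellman calibration along the best axis. The horizon and the coverage coefficient enter through the second-order term $H(1+\log C)/B^2$. No error model removes this term, and attaining it can require bins that overlap along the true error.

**Limitations.** Our results concern the population fixed point. We do not analyze sampling error for dithered bins, some of which have small probability. Proposition 7 is an existence result, and the constructive Theorem 11 measures the quality of the score in the supremum norm. We have not optimized the constants. For deterministic rules on finite state spaces, we leave a gap between $H^{1/3}/B$ and $\sqrt H/B$.

## References

- P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.
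- F. Bach. Learning with submodular functions: A convex optimization perspective. *Foundations and Trends in Machine Learning*, 2013.
- D. Bertsekas. Biased aggregation, rollout, and enhanced policy improvement for reinforcement learning. arXiv:1910.02426, 2019.
- D. Bertsekas and D. Castañon. Adaptive aggregation methods for infinite horizon dynamic programming. *IEEE Transactions on Automatic Control*, 1989.
- D. Blackwell and M. Girshick. *Theory of Games and Statistical Decisions*. Wiley, 1954.
- D. Braess. Towards algebraic multigrid for elliptic problems of second order. *Computing*, 1995.
- A. Chambolle and J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. *International Journal of Computer Vision*, 2009.
- A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 1951.
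- M. Hutter. Extreme state aggregation beyond Markov decision processes. *Theoretical Computer Science*, 2016.
- H. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer, 2001.
- T. Morimura. Error-guided Bellman calibration for semi-offline value estimation. arXiv:2611.36021, 2026.
- W. Mou, A. Pananjady, and M. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.
- G. Pagès and B. Wilbertz. Intrinsic stationarity for vector quantization: Foundation of dual quantization. *SIAM Journal on Numerical Analysis*, 2012.
- S. Singh, T. Jaakkola, and M. Jordan. Reinforcement learning with soft state aggregation. *Advances in Neural Information Processing Systems 7*, 1995.
- J. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.
- J. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 1999.
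- L. van der Laan and N. Kallus. Bellman calibration for $V$-learning in offline reinforcement learning. arXiv:2512.23694, 2025.
- A. Zhang and I. Gurvich. A low-rank approximation for MDPs via moment coupling. arXiv:2009.08966, 2020.

## A Proofs

### A.1 Proof of Lemma 3

Let $\delta=x-y$, $a=\inf y$ and $b=\sup y$. Both $a$ and $b$ are finite by Lemma 12(c). If $a=b$, then $t_1=\mathbb E_\rho x$ and the claims hold, so assume $a<b$.

For $z\in(a,b)$ we have $0<G(z)<1$. By Lemma 12(b), $\{y>z\}$ is an upper level set of $x$, so $G(z)\in[p,1-p]$. Right-continuity extends this inclusion to $z=a$.

*Step 1 (The next grid point exists).* Fix $s\in[a,b)$. Both $V(s,t)$ and $W(s,t)$ are continuous in $t$, and $W(s,t)>0$ for $t>s$. As $t\to\infty$, $V$ diverges and $W$ stays bounded. It therefore suffices to show that $V<W$ for $t$ close to $s$.

If $G(s)>0$, then $W\sim F(G(s))(t-s)$ as $t\downarrow s$, while $V\le(t-s)^2$. If $G(s)=0$, then $G\le1/2$ near $s$. Concavity gives $F(G)\ge2F(1/2)G$ there, so
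$$V\le(t-s)\int_s^tG(z)\,dz\le\frac{(t-s)W}{2F(1/2)}.$$

*Step 2 (Counting the grid points).* Consider consecutive grid points $s<t<b$, and put $N:=\int_{G(s)}^{G(t)}d\tau/F(\tau)$. If $G(t)\le1/2$, then, since $F$ is nondecreasing on $[0,1/2]$,
$$V\le(t-s)\int_s^t[G(z)-G(s)]\,dz\le(t-s)\int_s^tN\,F(G(z))\,dz=(t-s)NW.$$
If $G(s)\ge1/2$, the same bound follows from $V\le(t-s)\int_s^t[G(t)-G(z)]\,dz$. In both cases, $V=W>0$ gives $1\le\sqrt{(t-s)N}$.

The lengths $t-s$ sum to at most $\sigma$, and the quantities $N$ sum to at most $I_F$. By Cauchy–Schwarz, there are at most $\sqrt{\sigma I_F}$ such intervals. At most one further interval has $G(s)<1/2<G(t)$, and at most one reaches $b$. The loop therefore stops with at most $3+\sqrt{\sigma I_F}$ grid points.

*Step 3 (Moments).* The rounding gives $\mathbb E[t_J\mid S]=y(S)$ and
$$\mathbb E(t_J-y(S))^2=\sum_jV(t_j,t_{j+1})=\int_a^bF(G(z))\,dz\le\sigma F(1/2).$$
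For consecutive grid points $s<t$, we have $\Pr(t_J\ge t\mid S)=(t-s)^{-1}\int_s^t1\{y(S)>z\}\,dz$. Lemma 12(a) and the symmetry of $F$ give
$$\mathbb E[\delta(S)1\{t_J\ge t\}]=\frac{W(s,t)}{t-s}.$$
Given $S$, the mean of $(t_J-y)1\{t_J\ge t\}$ is $(y-s)(t-y)/(t-s)$ if $s<y<t$, and zero otherwise. Its expectation is thus $V(s,t)/(t-s)$.

Subtracting yields $\mathbb E[(x(S)-t_J)1\{J\ge j\}]=0$ for $j\ge2$. This also holds for $j=1$, because $\mathbb E_\rho\delta=0$. Taking differences in $j$ gives $\mathbb E[x(S)\mid J]=t_J$. ∎

### A.2 Proof of Theorem 4

*Upper bounds.* Take equal-width bins of $e$, and let $\theta^\circ$ be their midpoints. By (2),
$$\mathrm{Err}\le\frac{1+H(1+\gamma)}{2B}=\frac HB.$$
If $B^2\ge1440HL$, Proposition 7 supplies the remaining bound. Otherwise $HL/B^2\gtrsim1$, and the cap supplies it.

*Lower bounds.* For $\overline{\mathcal E}$, use Proposition 5 when $\log C\ge1$ and Proposition 6 when $\log C<1$. Since $\mathcal E\ge\overline{\mathcal E}$, it remains to show $\mathcal E\gtrsim1/B$. Take any stationary problem with $e(S)$ uniform on $[0,1]$. With probability at least $1/2$, $e(S)$ is at distance at least $1/(4B)$ from all $B$ values $\theta_j$. Hence $\mathrm{Err}\ge1/(6B)$. ∎

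### A.3 Proof of Proposition 5

Let $\nu$ be the uniform distribution and $\lambda:=\log C$. Since $P(s,\cdot)=\nu\le C\rho$, Assumption 2 holds.

*Step 1 (The mean error).* Define
$$m_j:=\Pr(J'=j),\quad \mu_j:=\mathbb E[S\mid J=j],\quad \Delta_j:=\mathbb E[S'\mid J'=j]-\mu_j,\quad \Delta:=\sum_jm_j\Delta_j.$$
Let $D:=\mathbb E[S'-\theta_{J'}]$. Because $(S',J')$ is independent of $J$, equation (1) reads $\theta_j=\mu_j-\gamma D$. Hence $D=\Delta+\gamma D$, and
$$\mathbb E_\nu[e-\bar u]=H\Delta,\qquad \mathbb E_\rho[e-\bar u]=\gamma H\Delta. \tag{3}$$

*Step 2 (Every bin contributes with the same sign).* Let $X$ have the law of $S'-\mu_j$ given $J'=j$. Its density is at most $1/m_j$. The definition of $\mu_j$ gives $\mathbb E[X\exp(-\lambda X)]=0$, so
$$\Delta_j=\mathbb E\big[X(1-\exp(-\lambda X))\big]\ge\mathbb E\big[|X|(1-\exp(-\lambda|X|))\big].$$
Since $\Pr(|X|\ge m_j/4)\ge1/2$,
$$\Delta_j\ge\frac{m_j}8\big(1-\exp(-\lambda m_j/4)\big).$$
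The bins with $m_j\ge1/(2B)$ have total mass at least $1/2$. Therefore $\Delta\ge(1-C^{-1/(8B)})/(32B)$, and (3) with $\gamma\ge1/2$ proves the claim. ∎

**Further consequences.** The binned chain has stationary distribution $\nu$, so (3) also gives the bound in the stationary norm.

For the iterates $\theta^{(k)}$ started at zero, the same calculation gives $D_0=1/2$ and $D_{k+1}=\Delta+\gamma D_k$. The mean error of iterate $k+1$ under $\rho$ is then $\gamma D_k\ge\gamma\min\{1/2,H\Delta\}$.

Step 1 does not use the particular choice of $\rho$ and $\nu$. Take $\rho$ uniform, use $B$ quantile bins, and let $\nu$ be uniform on the upper halves of these bins. Then $C=2$ and $\Delta=1/(4B)$, which proves the claim about quantile bins in Section 4.5.

### A.4 Proof of Proposition 6

Let the state be a uniform angle $\omega$ that moves to $\omega\pm\alpha$ with equal probabilities, where $\alpha=1/(12B)$. Let $e=(1+\cos\omega)/2$, and apply Lemma 13 with $\ell=1$. ∎

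### A.5 Proof of Proposition 7

Put $\eta:=180/B^2$, so that $4H\eta L\le1/2$. Define
$$F(t):=\eta\min\big\{\sqrt t,\ L(t+C^{-1/3}t^{2/3})\big\}\qquad(0\le t\le1/2),$$
and extend $F$ by symmetry. It is concave and increasing on $[0,1/2]$, where $F'(t)\le F(t)/t\le\eta L(1+(Ct)^{-1/3})$. Hence $F$ is a profile. Moreover,
$$\int_0^1\frac{dt}{F(t)}\le\frac2\eta\Big[\sqrt2+\frac1L\Big(C^{1/3}\int_0^{1/C}t^{-2/3}dt+\int_{1/C}^1\frac{dt}t\Big)\Big]=\frac2\eta\Big[\sqrt2+\frac{3+\log C}L\Big]\le\frac9\eta. \tag{4}$$

*Step 1 (The score).* Since $\rho P\ll\rho$, the operator $P$ is nonexpansive on $L^\infty(\rho)$. By Lemma 12(c), the map $y\mapsto\Lambda_F(e+\gamma P(y-e))$ is a $\gamma$-contraction on this space. Let $y$ be its fixed point, and put $x:=e+\gamma P(y-e)$ and $\delta:=x-y\in\mathcal K_F$. Then
$$y-e=\gamma P(y-e)-\delta. \tag{5}$$

*Step 2 (The size of the shrinkage).* For $r>0$, let $A:=\{\delta>\eta L(1+r)\}$ and $t:=\rho(A)$. Membership in $\mathcal K_F$ gives
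$$\eta L(1+r)t\le F(t)\le\eta L(t+C^{-1/3}t^{2/3}).$$
Thus $t\le r^{-3}/C$, and Assumption 2 gives $d(A)\le r^{-3}$. The same holds for $-\delta$. Consequently,
$$\|\delta\|_{L^2(d)}\le\eta L\Big[1+\Big(1+\int_1^\infty2r\cdot2r^{-3}\,dr\Big)^{1/2}\Big]\le4\eta L.$$
The Markov kernel $(1-\gamma)(I-\gamma P)^{-1}$ maps $\rho$ to $d$. By (5) and Jensen's inequality,
$$\|y-e\|_\rho\le H\|\delta\|_{L^2(d)}\le4H\eta L\le\tfrac12. \tag{6}$$

*Step 3 (The range of $y$).* By (6), the sets $\{y>2\}$ and $\{y\le-1\}$ each have probability at most $1/4$. Lemma 12(b) then gives $\delta\ge0$ on the first set and $\delta\le0$ on the second.

Let $M:=\sup(y-e)$. On $\{y\le2\}$ we have $y-e\le2$, and on $\{y>2\}$ equation (5) gives $y-e\le\gamma M$. Hence $M\le\max\{2,\gamma M\}$, so $M\le2$. Symmetrically, $y-e\ge-2$. Thus $y\in[-2,3]$ and $\sigma\le5$.

*Step 4 (The grid solves the calibration equation).* Apply Lemma 3 to $x$ with $p=0$. By (4), the number of bins is at most $3+\sqrt{45/\eta}=3+B/2\le B$. Since $\mathbb E[t_{J'}\mid S,J,S']=y(S')$,
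$$\mathbb E\big[e(S)-t_J-\gamma\{e(S')-t_{J'}\}\mid J\big]=\mathbb E[x(S)\mid J]-t_J=0.$$
By uniqueness in (1), $\theta_j=t_j$ for all $j$, and so $\bar u=y$. Now (6) bounds $\overline{\mathrm{Err}}$. The rounding adds at most $\sqrt{5\eta}=30/B$ to $\mathrm{Err}$. ∎

### A.6 Proof of Theorem 8

*Upper bound.* This is the argument of Tsitsiklis and Van Roy (1999). Let $\Pi$ be conditional expectation given the bin, and let $f:=e-\bar u$. By (1), $f=(I-\Pi)e+\gamma\Pi Pf$. Orthogonality and stationarity give $\|f\|_\rho^2\le(2B)^{-2}+\gamma^2\|f\|_\rho^2$. Finally, $1-\gamma^2\ge1/H$.

*Lower bound.* Put $\alpha:=H^{-1/2}$, $M:=\lceil24B\alpha\rceil$ and $\ell:=1/(3M)$. The state $(z,\omega)$ is uniform on the product of $[0,1]$ and the circle. The coordinate $z$ never changes, and $\omega$ moves to $\omega\pm\alpha$ with equal probabilities. The hypotheses of Proposition 9 hold.

Divide $[0,1]$ into $M$ consecutive triples of intervals of length $\ell$. If $z$ lies in an outer interval of its triple, set $e:=z$. If it lies in a middle interval with center $c$, set $e:=c+(\ell/2)\cos\omega$. Almost surely, $e$ lies in the same interval as $z$, and $e$ has no atoms.

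Fix the bin edges. At least half of the triples have at most $2B/M\le1/(12\alpha)$ edges in their interior. For such a triple there are two cases.

- One of its outer intervals contains no edge in its interior. The correction is constant on that interval, so the conditional mean squared error there is at least $\ell^2/12$.
- Its outer intervals contain interior edges $\tau_-$ and $\tau_+$. Up to a null set, $\Omega:=\{\tau_-<z<\tau_+\}$ is a union of at most $1/(12\alpha)$ bins. The chain never leaves $\Omega$, so these bins satisfy (1) for the problem conditioned on $\Omega$. Lemma 13 shows that the conditional mean squared error on $\Omega$ is $\gtrsim\ell^2$.

In either case, the set concerned has probability at least $\ell$. Summing over at least $M/2$ triples gives $\mathrm{Err}\gtrsim\ell\gtrsim\min\{1,\sqrt H/B\}$. ∎

### A.7 Proof of Proposition 9

The argument is a purification in the spirit of Dvoretzky et al. (1951). Fix a rule $q$. By (1), both $\theta$ and $\mathrm{Err}$ depend on $q$ only through the moments
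$$\mathbb E[q_j(S)],\quad\mathbb E[q_j(S)e(S)],\quad\mathbb E[q_j(S)Pe(S)],\quad\mathbb E[q_j(S)q_k(S')].$$
The dependence is continuous wherever all bins have positive probability.

Take nested finite partitions $\mathcal A_n$ that generate the Borel $\sigma$-field, and let $q^n:=\mathbb E_\rho[q\mid\mathcal A_n]$. By martingale convergence, $q^n\to q$ almost everywhere under $\rho$, and hence under $\rho P$. Give each cell of $\mathcal A_n$ one label, drawn independently from $q^n$. Each realization of these labels is a deterministic rule.

For each of the moments above, its mean over the labels differs from the corresponding moment of $q^n$ by at most the probability that $S$ and $S'$ share a cell. This tends to $\Pr(S=S')=0$. Its variance is at most the probability that two independent transitions meet a common cell. This also tends to zero, because $\rho$ and $\rho P$ have no atoms. All the moments therefore converge in probability to those of $q$, and so does $\mathrm{Err}$. ∎

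### A.8 Proof of Theorem 10

Put $M:=\lceil B/H^{2/3}\rceil$, $n:=\lceil302B/M\rceil$, $\alpha:=2\pi/n$ and $\ell:=1/(2M)$. Then $n\asymp H^{2/3}$, $\ell\asymp H^{2/3}/B$ and $4B/M\le1/(12\alpha)$.

The chain is simple random walk on $M$ disjoint cycles of length $n$, and $\rho$ is uniform. On cycle $i$, let $e:=(i-\frac12)/M+(\ell/2)\cos\omega$, where $\omega$ ranges over the multiples of $\alpha$. Values of $e$ on different cycles differ by at least $\ell$.

Fix a deterministic rule. Call a state *far* if its error is at least $\ell/2$ in absolute value. If at least $M/4$ states are far, then
$$\mathrm{Err}\ge\frac{\ell}{4\sqrt n}\gtrsim\frac{H^{1/3}}B.$$

Suppose instead that fewer than $M/4$ states are far. Call a cycle *clean* if it contains no far state. If a bin meets a clean cycle, all its states from other cycles are far. In particular, a bin meets at most one clean cycle. Each clean cycle that is not a union of bins can therefore be assigned its own far state.

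Hence fewer than $M/4$ cycles are not clean, and fewer than $M/4$ clean cycles fail to be unions of bins. At least $M/2$ cycles are thus unions of bins, and at least $M/4$ of these use at most $4B/M$ bins. Equation (1) restricts to each such cycle. Lemma 13 then gives
$$\mathrm{Err}\gtrsim\ell\min\{1,H/n^2\}\gtrsim H^{1/3}/B.\qquad∎$$

### A.9 Proof of Theorem 11

*Step 1 (The rule).* Put $\eta:=20/B^2$ and $\beta:=\eta\log(1/p)$. Let $F(t):=\min\{\eta\sqrt t,\beta t\}$ on $[0,1/2]$, extended by symmetry. Run Algorithm 1 on $[0,1]$, equipped with the distribution of $\hat e$, with $x$ the identity. Label each state through its score.

We have $I_F\le2(\sqrt2+1)/\eta\le5/\eta$, and $\sigma\le1$ by Lemma 12(c). Lemma 3 gives at most $3+B/2\le B$ bins. Since $F(t)\le\beta t$, membership in $\mathcal K_F$ gives $|x-y|\le\beta$. Every grid interval has $V>0$, so every grid point has positive probability. Being a conditional mean of $x$, it lies in $[0,1]$.

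*Step 2 (The error).* Let $\theta^\circ_j:=g(t_j)$ and $r:=\|e-g\circ\hat e\|_\infty+\frac12w^2\sup|g''|$. Expand $g$ around $t_J$ and around $\hat e(S)$, respectively, and use Lemma 3. This gives
$$|\mathbb E[e(S)-\theta_J^\circ\mid J]|\le r,\qquad|\mathbb E[e(S)-\theta_J^\circ\mid S]|\le r':=r+\beta\sup|g'|.$$
By (2), $\|e-\bar u\|_\infty\le r'+H(r+\gamma r')=H(r+r')$, which is the stated bound.

*Step 3 (The grid spacing).* Assume the lower bound $c_0$ on the distribution, and consider a grid interval $[s,t]$ of length $h\ge8\beta$. With probability at least $c_0h/4$, the score lies in its middle quarter. On this event $(y-s)(t-y)\ge3h^2/16$. Thus $3c_0h^3/64\le V=W\le\eta h$. Every grid interval therefore has length $\lesssim\beta+\sqrt{\eta/c_0}$, and $w$ exceeds the largest length by at most $\beta$. ∎

## B Auxiliary Results

### B.1 Properties of the shrinkage map

The map $\Lambda_F$ is the proximal map associated with the submodular function $A\mapsto F(\rho(A))$. Properties of the following kind are standard for such maps (Chambolle and Darbon, 2009; Bach, 2013). We give a proof for general $\rho$.

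**Lemma 12.** Let $x\in L^2(\rho)$, $y=\Lambda_Fx$ and $\delta=x-y$.

(a) For every $z$, $\mathbb E_\rho[\delta1\{y>z\}]=F(\rho(y>z))$.

(b) Suppose that $t:=\rho(y>z)\in(0,1)$, and let $\lambda$ be a supergradient of $F$ at $t$. Then $\delta\ge\lambda$ on $\{y>z\}$ and $\delta\le\lambda$ on $\{y\le z\}$. In particular, $\{y>z\}=\{x>z+\lambda\}$ up to a null set.

(c) The map $\Lambda_F$ fixes constants. If $x_1\le x_2+c$ for a constant $c$, then $\Lambda_Fx_1\le\Lambda_Fx_2+c$.

*Proof.* (a) Let $Z$ be the rank of $y(S)$ from the top, with ties broken at random. Then $Z$ is uniform on $(0,1)$, and $\{y(S)>z\}=\{Z<\rho(y>z)\}$ almost surely. Put $\delta^*:=\mathbb E[F'(Z)\mid S]$. Since $F'$ is nonincreasing, $\delta^*\in\mathcal K_F$, and its constraint is an equality on each set $\{y>z\}$.

Optimality of the projection and Fubini's theorem give
$$0\ge\mathbb E_\rho[y(\delta^*-\delta)]=\int_{\mathbb R}\big(F(\rho(y>z))-\mathbb E_\rho[\delta1\{y>z\}]\big)\,dz,$$
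where we used that $\delta^*-\delta$ has mean zero. The integrand is nonnegative and right-continuous, so it vanishes everywhere.

(b) For every measurable $A$, part (a) gives
$$\mathbb E_\rho[(\delta-\lambda)1_A]\le F(\rho(A))-\lambda\rho(A)\le F(t)-\lambda t=\mathbb E_\rho[(\delta-\lambda)1\{y>z\}].$$
Thus $\{y>z\}$ maximizes the left side over $A$, which forces the stated signs.

(c) Constants are orthogonal to $\mathcal K_F$, so they project to zero. For the second claim, write $y_i=\Lambda_Fx_i$ and $\delta_i=x_i-y_i$. Fix $z$, and let $A_1:=\{y_1>z+c\}$, $A_2:=\{y_2>z\}$ and $D:=A_1\setminus A_2$. By part (a) and concavity,
$$\mathbb E_\rho[\delta_11_D]\ge F(\rho(A_1))-F(\rho(A_1\cap A_2))\ge F(\rho(A_1\cup A_2))-F(\rho(A_2))\ge\mathbb E_\rho[\delta_21_D].$$
On $D$, however, $\delta_1<x_2-z\le\delta_2$. Hence $\rho(D)=0$. Letting $z$ range over the rationals proves the claim. ∎

### B.2 A slowly varying error

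**Lemma 13.** Let the state be $(z,\omega)$, where $z$ never changes and the angle $\omega$ moves to $\omega\pm\alpha$ with equal probabilities, for some $\alpha\in(0,1]$. Under $\rho$, let $\omega$ be independent of $z$ and uniform, either on the circle or on the multiples of $\alpha=2\pi/n$. Suppose that $e=c+(\ell/2)\cos\omega$ for $z$ in a set of probability at least $1/3$. Suppose that elsewhere $e$ depends on $z$ alone and $|e-c|\le3\ell/2$. Then every rule with $b\le1/(12\alpha)$ bins satisfies
$$\overline{\mathrm{Err}}(q)\gtrsim\ell\min\{1,H\alpha^2\}.$$

*Proof.* The pairs $(S,J)$ and $(S',J')$ are exchangeable. Write $\nabla$ for the value of a quantity at the first pair minus its value at the second. Let $f:=e(S)-\theta_J$ and $f':=e(S')-\theta_{J'}$. With $\lambda:=1-\cos\alpha\ge\alpha^2/3$, direct calculation gives
$$|\nabla e|\le h:=\frac{\ell\alpha}2,\qquad|(I-P)e|\le a:=\frac{\ell\lambda}2,\qquad v:=\mathbb E(\nabla e)^2\ge\frac{\ell^2\lambda}{12}.$$
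The assumption on $b$ implies $4bha\le v$.

*Step 1 (A few values cannot follow the increments of $e$).* Let $\psi(t)$ be the length of $(-\infty,t]\cap\bigcup_j[\theta_j-h,\theta_j+h]$, minus $bh$. Then $|\psi|\le bh$, and for all $j$ and $k$,
$$\psi(\theta_j)-\psi(\theta_k)\ge\min\{h,\theta_j-\theta_k\}.$$
If $\nabla e\ge0$, it follows that $\nabla\psi(\theta_J)\ge\min\{\nabla e,\nabla\theta_J\}\ge\nabla e-|\nabla f|$. Exchanging the two pairs handles $\nabla e<0$. In both cases,
$$\nabla e\cdot\nabla\psi(\theta_J)\ge(\nabla e)^2-|\nabla e|\,|\nabla f|.$$
By exchangeability, the left side has mean $2\mathbb E[\psi(\theta_J)(I-P)e(S)]\le2bha\le v/2$. Cauchy–Schwarz now gives $\mathbb E(\nabla f)^2\ge v/4$.

*Step 2 (Calibration turns these increments into error).* By (1), $f-\gamma f'$ is orthogonal to $\theta_J-c$. Therefore
$$\mathbb E[(e(S)-c)(f-\gamma f')]=\mathbb E[f(f-\gamma f')]=(1-\gamma)\mathbb Ef^2+\frac\gamma2\mathbb E(\nabla f)^2\ge\frac v{16}.$$
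By exchangeability, the left side equals
$$\mathbb E_\rho\big[(e-\bar u)\{(1-\gamma)(e-c)+\gamma(I-P)e\}\big]\le\overline{\mathrm{Err}}(q)\Big(\frac{3\ell}{2H}+a\Big).$$
Combining the two displays gives
$$\overline{\mathrm{Err}}(q)\ge\frac\ell{96}\cdot\frac{H\lambda}{3+H\lambda}\gtrsim\ell\min\{1,H\alpha^2\}.\qquad∎$$
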